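# A short proof of strong convergence of an inertial viscosity method for pseudomonotone variational inequalities and fixed point problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Wang, Tan and Wang proved strong convergence of an inertial viscosity method for finding a solution of a variational inequality that is also a fixed point of a nonexpansive mapping. They assume that such a point exists, that the operator is uniformly continuous and pseudomonotone on a real Hilbert space and sequentially weakly continuous on the feasible set, and that the parameters satisfy the usual control conditions. We give a short, self-contained proof under the same hypotheses. A projection onto a hyperplane identifies weak limits, one observation about rejected steps settles the line search, and a direct descent argument gives convergence in norm. No auxiliary lemma on real sequences is needed.

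*2020 Mathematics Subject Classification.* 47H09, 47J20, 65K15.

*Key words and phrases.* Variational inequality, pseudomonotone operator, Armijo line search, viscosity method, strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is an operator. We write $VI(C,A)$ for the set of points $q\in C$ satisfying the variational inequality

$$\langle Aq,x-q\rangle\ge 0,\quad \forall\,x\in C. \tag{1}$$

Given a nonexpansive mapping $T:H\to H$ with fixed point set $F(T)$, one seeks a point of $\Omega:=VI(C,A)\cap F(T)$.

Korpelevich's extragradient method [11] for (1) projects onto $C$ twice per step. The projection and contraction methods of He [8] and of Solodov and Tseng [19] replace the second projection by an explicit correction. Gibali, Thong and Tuan [7] combined such a correction with a line search and Moudafi's viscosity method [13], for monotone Lipschitz operators. Hu, Wang, Tan and Wang [10] added the mapping $T$ and an inertial term in the manner of Alvarez and Attouch [1]. Their iteration is

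$$\begin{cases} w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\tau_nAw_n),\\ z_n=w_n-\gamma\eta_nd_n,\\ x_{n+1}=\beta_nf(x_n)+\gamma_nx_n+(1-\beta_n-\gamma_n)Tz_n,\end{cases}$$

where $f$ is a contraction and $\tau_n,\eta_n,d_n$ are specified in Section 3. Suppose that $\Omega\neq\emptyset$ and that $A$ is uniformly continuous and pseudomonotone on $H$ and sequentially weakly continuous on $C$. Under the parameter conditions (11) and (12) below, they showed that the method either stops at a solution of (1) or converges strongly to a point of $\Omega$ [10, Theorem 3.5].

The existing arguments for results of this kind have three substantial parts.

The first shows that weak limits of approximate solutions solve (1). Following Vuong [21], one chooses tolerances $\epsilon_k$ and corresponding indices, and moves the test point by $\epsilon_kAy_k/\|Ay_k\|^2$. One then bounds $\|Ay_k\|$ from below, passes to Minty's inequality, and returns to (1) by Minty's lemma. This argument also appears in [4, Theorem 2.1], [17, Lemma 8.1] and [10, Lemma 3.2].

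The second part treats the line search, whose steps may tend to zero. In [10], finiteness is proved separately for points inside and outside $C$. Vanishing steps are then analyzed again, using a comparison lemma for projection residuals.

The third part deals with the possible lack of monotonicity of the distance to the solution. In [10] this takes the lemmas of Xu [22] and Maingé [12] and two cases. The shortest treatments we know move this work into a lemma on real sequences, such as those of Saejung and Yotkaew [16] and He and Yang [9] (see [20] for a typical use), or into a general theorem on quasi-nonexpansive mappings [2, 3].

In this paper we prove [10, Theorem 3.5] in full, with a shorter argument for each part. For the first, we project the sequence onto the hyperplane through its weak limit $q$ orthogonal to $Aq$. Pseudomonotonicity applies on that hyperplane and gives (1) directly. For the second, we observe that rejected steps can tend to zero along a weakly convergent sequence only if its limit solves (1). For the third, we show that eventually each step either ends within a prescribed distance of the solution or lowers the squared distance by a fixed multiple of $\beta_n$. Only elementary Hilbert space theory and Banach's contraction principle are used without proof.

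## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. For $x,y\in H$ and $t\in[0,1]$, expanding the squares gives

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle, \tag{2}$$

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{3}$$

The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive. For $u\in K$,

$$u=P_Kv\iff\langle v-u,x-u\rangle\le0,\quad\forall\,x\in K. \tag{4}$$

We use the following terminology for a mapping $S:H\to H$.

(a) $S$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$. It is a *contraction* with constant $\rho\in[0,1)$ if $\|Sx-Sy\|\le\rho\|x-y\|$ for all $x,y$.

(b) $S$ is *pseudomonotone* on $H$ if, for all $x,y\in H$, $\langle Sx,y-x\rangle\ge0$ implies $\langle Sy,y-x\rangle\ge0$.

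(c) $S$ is *sequentially weakly continuous* on $C$ if $u_k\in C$ and $u_k\rightharpoonup u$ imply $Su_k\rightharpoonup Su$.

If $A$ is uniformly continuous on $H$, there is $L>0$ such that

$$\|Au-Av\|\le1+L\|u-v\|,\quad\forall\,u,v\in H. \tag{5}$$

To see this, choose $L$ so that $\|Ax-Ay\|\le1$ whenever $\|x-y\|\le1/L$, and cut the segment $[u,v]$ into $\lceil L\|u-v\|\rceil$ equal pieces.

The next two lemmas are classical; see [6, 14] for the first and [15] for the second. The first serves only to make $P_\Omega$ available.

**Lemma 2.1.** *If $A$ is continuous and pseudomonotone and $T$ is nonexpansive, then $\Omega$ is closed and convex.*

*Proof.* It suffices to check that

$$VI(C,A)=\bigcap_{x\in C}\{q\in C:\langle Ax,x-q\rangle\ge0\},\qquad F(T)=\bigcap_{x\in H}\{q:\|Tx-q\|^2\le\|x-q\|^2\},$$

since each inequality is affine in $q$ after cancellation. Both inclusions "$\subset$" follow from the definitions. For "$\supset$" in the first formula, take $x=q+t(y-q)$ with $y\in C$, divide by $t$, and let $t\downarrow0$. In the second, take $x=q$. $\square$

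**Lemma 2.2.** *If $T$ is nonexpansive, $v_k\rightharpoonup q$ and $v_k-Tv_k\to0$, then $Tq=q$.*

*Proof.* Since $\|v_k-Tq\|\le\|v_k-q\|+o(1)$ and $\{v_k\}$ is bounded,

$$\|q-Tq\|^2=\|v_k-Tq\|^2-\|v_k-q\|^2-2\langle v_k-q,q-Tq\rangle\le o(1).\qquad\square$$

## 3. Main results

Fix a nonexpansive mapping $T:H\to H$, a contraction $f:H\to H$ with constant $\rho\in[0,1)$, and sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset[0,1)$ with $\beta_n+\gamma_n<1$. The following hypotheses of [10] are in force throughout this section.

**Condition 3.1.** $C$ is a nonempty closed convex subset of $H$.

**Condition 3.2.** $A$ is uniformly continuous and pseudomonotone on $H$, and sequentially weakly continuous on $C$.

**Condition 3.3.** $\Omega\ne\emptyset$.

By Lemma 2.1, $P_\Omega f$ is a well-defined contraction. Let $p$ be its unique fixed point. By (4),

$$\langle f(p)-p,q-p\rangle\le0,\quad\forall\,q\in\Omega. \tag{6}$$

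---

**Algorithm 3.1** ([10])

**Initialization.** Choose $\lambda>0$, $l,\mu\in(0,1)$, $\gamma\in(0,2)$ and $x_0,x_1\in H$. For $n=1,2,\dots$ perform the following steps.

**Step 1.** Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$. Take the largest $\tau_n\in\{\lambda,\lambda l,\lambda l^2,\dots\}$ for which $y_n=P_C(w_n-\tau_nAw_n)$ satisfies

$$\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|. \tag{7}$$

Stop if $y_n=w_n$ or $Ay_n=0$.

**Step 2.** Put

$$d_n=w_n-y_n-\tau_n(Aw_n-Ay_n),\qquad \eta_n=(1-\mu)\frac{\|w_n-y_n\|^2}{\|d_n\|^2},\qquad z_n=w_n-\gamma\eta_nd_n.$$

**Step 3.** Put $x_{n+1}=\beta_nf(x_n)+\gamma_nx_n+(1-\beta_n-\gamma_n)Tz_n$.

---

We begin with the hyperplane argument.

**Lemma 3.1.** *Let $v_k\rightharpoonup q$, $t_k\in(0,\lambda]$ and $u_k=P_C(v_k-t_kAv_k)$. If $\|v_k-u_k\|/t_k\to0$, then $q\in VI(C,A)$.*

*Proof.* Since $v_k-u_k\to0$, we have $u_k\rightharpoonup q$ and $q\in C$. Condition 3.2 gives $Au_k\rightharpoonup Aq$ and $Av_k-Au_k\to0$, so $Av_k\rightharpoonup Aq$. Put

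$$h_k=u_k-\frac{\langle Aq,u_k-q\rangle}{\|Aq\|^2}\,Aq\qquad(h_k=u_k\ \text{ if }Aq=0).$$

Then $\langle Aq,h_k-q\rangle=0$, so $\langle Ah_k,h_k-q\rangle\ge0$ by pseudomonotonicity. Moreover, $u_k\rightharpoonup q$ gives $h_k-u_k\to0$ in norm, and hence $Ah_k-Av_k\to0$ by uniform continuity. All these sequences are bounded, so

$$\langle Av_k,u_k-q\rangle=\langle Ah_k,h_k-q\rangle+o(1)\ge o(1).$$

For each $x\in C$, (4) gives

$$\langle Av_k,x-u_k\rangle\ge t_k^{-1}\langle v_k-u_k,x-u_k\rangle=o(1).$$

Adding the two inequalities and letting $k\to\infty$ yields $\langle Aq,x-q\rangle\ge0$. $\square$

**Lemma 3.2.** (i) *The line search in Step 1 ends after finitely many trials.*

(ii) *If $w_n\rightharpoonup q$ and $w_n-y_n\to0$ along a subsequence, then $q\in VI(C,A)$.*

*Proof.* Call $t\in(0,\lambda]$ *rejected at* $v$ if $u=P_C(v-tAv)$ satisfies $\mu\|v-u\|<t\|Av-Au\|$. Both parts follow from this observation:

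$$\text{if } v_k\rightharpoonup q,\ \ t_k\to0,\ \text{ and each } t_k \text{ is rejected at } v_k,\ \text{ then } q\in VI(C,A). \tag{8}$$

To prove it, put $u_k=P_C(v_k-t_kAv_k)$ and $r_k=\|v_k-u_k\|$. By (5),

$$\mu r_k<t_k\|Av_k-Au_k\|\le t_k(1+Lr_k).$$

Comparing the outer terms gives $r_k\to0$, and therefore $Av_k-Au_k\to0$. The first inequality now gives $r_k/t_k\to0$, and Lemma 3.1 proves (8).

(i) If every $\lambda l^k$ were rejected at $w_n$, then (8) with $v_k\equiv w_n$ would give $w_n\in VI(C,A)$. But then $P_C(w_n-\lambda Aw_n)=w_n$ by (4), so $\lambda$ is not rejected.

(ii) Work along the given subsequence and suppose $q\notin VI(C,A)$. By Lemma 3.1, no further subsequence of $\|w_n-y_n\|/\tau_n$ tends to zero. The numerator does tend to zero, so $\tau_n\to0$. For large $n$ we thus have $\tau_n<\lambda$, and the preceding trial $\tau_n/l$ was rejected at $w_n$. This contradicts (8). $\square$

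The next lemma is the usual projection and contraction estimate [8, 19], in the form used in [7, 10].

**Lemma 3.3.** *Whenever Step 2 is reached, $d_n\ne0$ and*

$$\|w_n-y_n\|\le\frac{1+\mu}{\gamma(1-\mu)}\|w_n-z_n\|, \tag{9}$$

$$\|z_n-p\|^2\le\|w_n-p\|^2-\frac{2-\gamma}{\gamma}\|w_n-z_n\|^2. \tag{10}$$

*Proof.* By (7),

$$\|d_n\|\le(1+\mu)\|w_n-y_n\|,\qquad\langle d_n,w_n-y_n\rangle\ge(1-\mu)\|w_n-y_n\|^2>0.$$

Thus $d_n\neq0$, and (9) follows from $\|w_n-z_n\|=\gamma(1-\mu)\|w_n-y_n\|^2/\|d_n\|$. Next,

$$\langle d_n,y_n-p\rangle=\langle w_n-\tau_nAw_n-y_n,y_n-p\rangle+\tau_n\langle Ay_n,y_n-p\rangle.$$

The first term is nonnegative by (4). So is the second, by pseudomonotonicity and $\langle Ap,y_n-p\rangle\ge0$. Hence $\langle d_n,w_n-p\rangle\ge(1-\mu)\|w_n-y_n\|^2=\eta_n\|d_n\|^2$, and

$$\|z_n-p\|^2=\|w_n-p-\gamma\eta_nd_n\|^2\le\|w_n-p\|^2-\gamma(2-\gamma)\eta_n^2\|d_n\|^2.$$

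This is (10). $\square$

**Theorem 3.4** ([10, Theorem 3.5])**.** *Let Conditions 3.1–3.3 hold. If Algorithm 3.1 stops in Step 1, then $y_n\in VI(C,A)$. If it does not stop, and*

$$\beta_n\to0,\qquad\sum_{n=1}^\infty\beta_n=\infty,\qquad0<\liminf_{n\to\infty}\gamma_n\le\limsup_{n\to\infty}\gamma_n<1, \tag{11}$$

$$\frac{\alpha_n}{\beta_n}\|x_n-x_{n-1}\|\to0, \tag{12}$$

*then $\{x_n\}$ converges strongly to the point $p\in\Omega$ satisfying $p=P_\Omega f(p)$.*

*Proof.* If $y_n=w_n$, then $y_n$ solves (1) by (4). If $Ay_n=0$, it solves (1) because $y_n\in C$.

Suppose now that the algorithm does not stop. Condition (12) presupposes $\beta_n>0$ for large $n$. After discarding finitely many indices, we may assume this for all $n$. Then (12) says that $\|w_n-x_n\|=o(\beta_n)$. Write $a_n=\|x_n-p\|^2$.

**Claim 1.** *The sequences $\{x_n\}$, $\{w_n\}$, $\{Tz_n\}$ and $\{f(x_n)\}$ are bounded.*

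Let $M=\sup_n\|w_n-x_n\|/\beta_n$. By (10) and the contraction property,

$$\|Tz_n-p\|\le\|w_n-p\|\le\|x_n-p\|+M\beta_n,\qquad\|f(x_n)-p\|\le\rho\|x_n-p\|+\|f(p)-p\|.$$

With $R=(M+\|f(p)-p\|)/(1-\rho)$, Step 3 therefore gives

$$\|x_{n+1}-p\|\le\big(1-(1-\rho)\beta_n\big)\|x_n-p\|+(1-\rho)\beta_nR\le\max\{\|x_n-p\|,R\}.$$

The claim follows by induction.

**Claim 2.** *We have*

$$a_{n+1}\le a_n-D_n+2\beta_nb_n+o(\beta_n), \tag{13}$$

*where $b_n=\langle f(x_n)-Tz_n,x_{n+1}-p\rangle$ and*

$$D_n=(1-\gamma_n)\Big(\gamma_n\|x_n-Tz_n\|^2+\frac{2-\gamma}{\gamma}\|w_n-z_n\|^2\Big)\ge0.$$

Put $s_n=\gamma_nx_n+(1-\gamma_n)Tz_n$. By (3), the bound $\|Tz_n-p\|\le\|z_n-p\|$, (10) and Claim 1,

$$\|s_n-p\|^2\le\gamma_na_n+(1-\gamma_n)\|w_n-p\|^2-D_n=a_n-D_n+o(\beta_n).$$

Now apply (2) to $x_{n+1}-p=(s_n-p)+\beta_n(f(x_n)-Tz_n)$.

**Claim 3.** *Let $\varepsilon>0$ and $c=(1-\rho)\varepsilon$. There is $N$ such that*

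$$a_{n+1}\le\max\{\varepsilon,\ a_n-c\beta_n\},\quad\forall\,n\ge N. \tag{14}$$

Suppose that (14) fails for infinitely many $n$. Among these indices choose a subsequence with $x_n\rightharpoonup q$. In the proof of this claim, $n$ runs through that subsequence. Thus $a_{n+1}>\varepsilon$ and $a_n-a_{n+1}<c\beta_n$, and (13) gives

$$0\le D_n/\beta_n\le c+2b_n+o(1). \tag{15}$$

By Claim 1, $\{b_n\}$ is bounded, so $D_n\to0$. By (11), $x_n-Tz_n\to0$ and $w_n-z_n\to0$. Together with $w_n-x_n\to0$, (9) and Step 3, this shows that

$$w_n,\quad y_n,\quad z_n,\quad Tz_n,\quad x_{n+1}\qquad\text{all differ from } x_n \text{ by } o(1) \text{ in norm.}$$

Lemma 3.2(ii) gives $q\in VI(C,A)$, and Lemma 2.2 applied to $\{z_n\}$ gives $q\in F(T)$. Also $a_n=a_{n+1}+o(1)\ge\varepsilon+o(1)$. Consequently,

$$\begin{aligned} b_n&=\langle f(x_n)-x_n,x_n-p\rangle+o(1)\\ &=\langle f(x_n)-f(p),x_n-p\rangle-a_n+\langle f(p)-p,x_n-p\rangle+o(1)\\ &\le-(1-\rho)a_n+\langle f(p)-p,q-p\rangle+o(1)\\ &\le-c+o(1),\end{aligned}$$

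where the last step uses (6). Then (15) gives $0\le-c+o(1)$, a contradiction. This proves Claim 3.

Finally, iterating (14) gives

$$a_{n+1}\le\max\Big\{\varepsilon,\ a_N-c\sum_{j=N}^n\beta_j\Big\},\quad\forall\,n\ge N.$$

Since $\sum\beta_j=\infty$, we have $a_n\le\varepsilon$ for all large $n$. As $\varepsilon>0$ was arbitrary, $x_n\to p$. $\square$

**Remark 3.5.** The algorithm and the theorem are due to Hu, Wang, Tan and Wang, and numerical experiments can be found in [10, Section 4]. Section 2, Lemma 3.3 and Claims 1 and 2 consist of standard arguments. The simplifications are the following.

(i) Lemma 3.1 replaces the perturbation argument of [21, 4, 17, 10]. It needs no tolerances, no selection of indices, no lower bound on $\|Au_k\|$ and no passage through Minty's inequality. Identifying a weak limit by controlling $\langle Av_k,v_k-q\rangle$ is classical in the theory of Brezis [5]. We have not seen this control obtained from the hyperplane projection in earlier work.

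(ii) Examining the last rejected step is standard for Armijo rules and is done in [10]. Here the single observation (8) gives both finiteness of the search and the statement on cluster points. It needs neither the distinction between $w_n\in C$ and $w_n\notin C$ nor the residual comparison [10, Lemma 2.6].

(iii) Claim 3 replaces the lemmas of Xu and Maingé and the two cases. It also makes the combined lemmas of [16, 9] unnecessary, although it shares with them and with [12] the idea of examining only indices at which little progress is made. Threshold estimates like (14) are familiar from subgradient and hybrid steepest descent methods with diminishing steps (cf. [18, 23]), and we claim no novelty for that device itself.
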